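# Existence of Delaunay shields on closed surfaces: a sharp uniformity threshold and a Willmore law

Claude

*Autonomous unpublished manuscript*

## Abstract

A formation of agents on a surface is certified as a Delaunay shield by checking that the smallest ball through the vertices of each triangle contains no agent. We ask how many triangulations pass this test. The surface $\mathcal S\subset\mathbb R^3$ is smooth, closed and connected, and triangles have circumradius at most one sixth of its reach. For $N$ independent agents with a continuous positive density, we find the limit law of this number. In particular, the probability that a shield exists tends to
$$\exp\Big(-\frac{32-3\pi^2}{16\pi^3}\int_{\mathcal S}(k_1-k_2)^2\,dA\Big),$$
where $k_1,k_2$ are the principal curvatures. The limit is independent of the density and Möbius invariant. It equals one only for round spheres, and in positive genus it is largest for the Clifford torus. For deterministic formations, the ratio of separation to covering radius has the sharp threshold $1$. Any fixed ratio above $1$ guarantees a shield at small scales. On a surface other than a round sphere, no ratio below $1$ does.

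## 1. Introduction

Delaunay triangulations are convenient topologies for multi-agent systems because each triangle can be verified locally [2]. Guinaldo et al. [1] carry this idea to UAVs spread almost uniformly over a quadric. Their *in-spherical cap test* accepts a triangle when the ball that has its circumcircle as a great circle contains no agent. The test certifies a given triangulation, but it does not say whether any triangulation of the agents will pass.

In computational geometry, triangulations that pass are called Gabriel meshes, and they have been used in surface reconstruction [3]. A preprint of Cheng and Dey [4] stated that edge flips produce one under a mild uniformity condition. However, Dyer, Zhang and Möller [5] described obstructions to the existence of Gabriel meshes on smooth surfaces. Theirs is the closest work to ours, and the fact that existence can fail is not new here. Edge flips do yield *almost* empty balls [6]. If the balls are centered on the surface instead, density alone suffices; see [7,8] for the current sampling bounds. A related obstruction for intrinsic Delaunay complexes appears in dimension three and higher [9].

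Here we determine how often the obstruction occurs and how much uniformity excludes it. Let $\mathcal W=\frac14\int_{\mathcal S}(k_1-k_2)^2dA$ be the conformal Willmore energy of a smooth closed connected surface. For independent agents with a continuous positive density, the number of shields made of local triangles converges in law to
$$\mathbf 1_{\{X_-=0\}}\,2^{X_+}.$$
The variables $X_-$ and $X_+$ are independent and Poisson, with means $\big(\frac{8}{\pi^3}-\frac{3}{4\pi}\big)\mathcal W$ and $\frac{3}{4\pi}\mathcal W$. Thus, on a nonspherical surface, adding agents makes failure neither negligible nor certain. For fine deterministic formations, we prove that the critical ratio of separation to covering radius is $1$.

To our knowledge, neither the limit law nor the threshold was known. Leibon [10] recovered the integral of Gaussian curvature from intrinsic random Delaunay triangulations, and our limit law is an extrinsic counterpart of his result. Circumcircles were linked to the Willmore energy in a different way by Bobenko [11].

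Sections 2 and 3 fix the notation and the problem. Section 4 reduces the problem to small groups of agents and gives the threshold. Section 5 treats random formations, Section 6 contains examples, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Differential geometry

Throughout, $\mathcal S\subset\mathbb R^3$ is a smooth, compact, connected, embedded surface without boundary, and distances are Euclidean. Let $\tau>0$ be its reach. At each $p\in\mathcal S$, the surface separates the two open tangent balls of radius $\tau$. Hence [12] a unit normal $n_p$ satisfies
$$|n_p\cdot(q-p)|\le |q-p|^2/(2\tau),\qquad q\in\mathcal S. \tag{1}$$

For a Borel set $A\subset\mathcal S$, put
$$\mathcal W(A)=\frac14\int_A(k_1-k_2)^2\,dA=\int_A(H^2-K)\,dA,$$
where $H=(k_1+k_2)/2$ and $K=k_1k_2$. The number $\mathcal W(\mathcal S)$ vanishes only for round spheres. It is invariant under Möbius transformations that keep $\mathcal S$ bounded [13].

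Marques and Neves [14] proved that $\int H^2dA\ge2\pi^2$ in positive genus. Equality holds exactly for the Möbius images of the *Clifford torus*, the torus of revolution whose radii have ratio $\sqrt2$.

We work at a scale $\ell$, always assumed sufficiently small, and put $L=\log(1/\ell)$. Implicit constants do not depend on $\ell$ or on the positions of the agents. The notation $\tilde O$ also hides a fixed power of $L$.

The *chart* at $o\in\mathcal S$ is the set $\mathcal S\cap B(o,100\ell)$, written as a graph $z=f(x)$ over the tangent plane. We identify this plane with $\mathbb C$ along principal directions, respecting a fixed orientation of $\mathcal S$. Then
$$f(x)=\tfrac12H(o)|x|^2+\eta\operatorname{Re}x^2+O(|x|^3),\qquad \eta=\tfrac14(k_1-k_2)(o). \tag{2}$$
A bar denotes projection to the tangent plane.

### 2.2. Delaunay triangulation

A *triangle* $T$ is a set of three noncollinear points of $\mathcal S$. Let $m_T$ and $r_T$ be the center and radius of its circumcircle, and define
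$$\Pi_T(p)=|p-m_T|^2-r_T^2,\qquad B_T=\{p:\Pi_T(p)<0\}.$$
The determinant used in the test of [1] is a negative multiple of $\Pi_T(p)$.

In a chart, $c_T$ and $\bar r_T$ denote the circumcenter and circumradius of the projected triangle, and $\bar\Pi_T(x)=|x-c_T|^2-\bar r_T^2$. Collinear triples have infinite radius.

The *Delaunay faces* of a finite planar set are the convex hulls of its points on a circle that passes through at least three of them and encloses none. They tile the convex hull face to face.

## 3. Problem description

### 3.1. Agents model

A formation is a finite set $P\subset\mathcal S$. It is *$\ell$-dense* if every point of $\mathcal S$ is within $\ell$ of $P$. It is *$d$-separated* if distinct agents are at least $d$ apart. We consider two models.

- An **$(\ell,\beta)$-net** is an $\ell$-dense, $\beta\ell$-separated formation.
- The **random formation** $P_N$ consists of $N$ independent points with law $d\mu=\varphi\,dA$, where $\varphi$ is continuous and positive.

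### 3.2. Shield model

**Definition 1.** A triangle $T\subset P$ is *admissible* if $r_T\le\tau/6$ and $B_T\cap P=\emptyset$. A *shield* on $P$ is a set of admissible triangles whose abstract simplicial complex has vertex set $P$ and is homeomorphic to $\mathcal S$. The number of shields is $Z(P)$.

The radius bound makes the test local. It discards, for example, triangles that cut across the enclosed region.

### 3.3. Problem statement

**Problem 1.** *I) Find how large $\beta$ must be for every sufficiently fine $(\ell,\beta)$-net to carry a shield. II) Find the limit law of $Z(P_N)$.*

## 4. Shield building

### 4.1. Local characterization

The spatial and planar tests agree up to an error of order $\ell^4$, even for very thin triangles.

**Lemma 1.** *There is a constant $C_0$ such that the following hold with $\epsilon=C_0\ell^4$.*

*(a) Let $T$ be a triple in a chart with $\min(r_T,\bar r_T)\le5\ell$. Then its plane has slope $O(\ell)$, and*
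$$\bar r_T=(1+O(\ell^2))r_T,\qquad m_T=\big(c_T+O(\ell^3),\,O(\ell^2)\big).$$
*Moreover, for every $p$ in the chart,*
$$|\Pi_T(p)-\bar\Pi_T(\bar p)|\le\epsilon. \tag{3}$$

*(b) Let $P$ be $\ell$-dense. Every admissible triangle has $r_T\le2\ell$. Every triangle with $r_T\le5\ell$ and $\Pi_T\ge-\epsilon$ on $P$ has $r_T\le\ell+O(\ell^2)$.*

*Proof.* See the Appendix. ∎

Call a set *polygonal* if, in every chart containing it, it projects to the vertex set of a convex polygon whose sides do not depend on the chart.

**Lemma 2.** *Let $L^{-30}\le s\le1$ and $\epsilon\le\delta\le\ell^3$. Suppose that $Q\subset\mathcal S$ is $s\ell$-separated and contains a triangle $T$ with $r_T\le4\ell$ and $|\Pi_T|\le\delta$ on $Q$. Then $Q$ is polygonal. On any chart containing $Q$, every triple $T'\subset Q$ satisfies*
$$|\Pi_T-\Pi_{T'}|+|r_T^2-r_{T'}^2|+\ell\,|c_T-c_{T'}|=O(s^{-3}\delta).$$

*Proof.* By (3), $\bar Q$ lies within $O(\ell^{3/2})$ of a circle of radius at most $5\ell$. A triangle inscribed in this circle with sides at least $s\ell/2$ has area at least $s^3\ell^2/160$. Displacements of size $O(\ell^{3/2})$ therefore preserve its orientation and the order of this bound. So $\bar Q$ is in convex position. Its cyclic order is that of the projection of $Q$ to the plane of $T$, since this projection moves points by $O(\ell^2)$.

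Barycentric coordinates with respect to $\bar T'$ are $O(s^{-3})$ on the chart. The affine function $\bar\Pi_T-\bar\Pi_{T'}$ is bounded by $2\delta$ on $\bar T'$, so it is $O(s^{-3}\delta)$ on the chart. This bounds the differences of the planar centers and squared radii. Lemma 1(a) finishes the proof. ∎

The next definition groups the agents for which the two tests may disagree. Condition (C2) is a form of the protection condition of [15].

**Definition 2.** A *candidate* is a triangle $T\subset P$ with $r_T\le2\ell$ and $\Pi_T\ge-\epsilon$ on $P$. A *cell system* is a family of subsets of $P$, called cells, such that:

- **(C1)** each cell is polygonal, and all its triangles have $r_T\le3\ell$;
- **(C2)** $\Pi_T(p)>\epsilon$ whenever $T$ lies in a cell $Q$ and $p\in P\setminus Q$;
- **(C3)** each candidate lies in exactly one cell.

A polygonal quadruple has two *splittings* into triangles, one for each diagonal. A splitting *passes* if the ball of neither triangle contains the remaining point of the quadruple. The quadruple is a **hole** if neither splitting passes, and a **pocket** if both do.

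**Lemma 3.** *Let $P$ be $\ell$-dense and have a cell system.*

*(a) Triangulating every cell polygon by admissible triangles gives a shield.*

*(b) Every shield contains each three-point cell, and its triangles in each four-point cell form a splitting.*

*In particular, $Z(P)=0$ if some cell is a hole. If no cell is a hole and all cells have at most four points, then $Z(P)=2^n$, where $n$ is the number of cells that are pockets.*

*Proof.* See the Appendix. ∎

### 4.2. Four nearly cocircular agents

Consider agents $p_j=(x_j,f(x_j))$ in a chart, with
$$x_j=c+rw_j\quad(j=1,2,3),\qquad x_4=c+\sqrt{r^2+u}\;w_4. \tag{4}$$
Here $w_j=e^{i\theta_j}$ and $\theta_1<\dots<\theta_4<\theta_5=\theta_1+2\pi$. Let $T_j$ be the triangle omitting $p_j$, and write $\Pi_j=\Pi_{T_j}(p_j)$. Define
$$\alpha_j=\frac{\theta_{j+1}-\theta_j}{2},\qquad \sigma=\frac12\sum_{j=1}^4\theta_j,\qquad \Delta=\prod_{j<k}|w_j-w_k|,\qquad \lambda_j=2(-1)^j\operatorname{area}\{w_k\}_{k\ne j}.$$
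Finally, with indices modulo 4, put
$$g=\min_j\,\cos\alpha_j\sin\alpha_{j+2},\qquad \Gamma=4\eta^2r^4\Delta\sin^2\sigma .$$

**Lemma 4.** *Suppose that $|c|\le20\ell$, $r\le\frac72\ell$, and $r|w_j-w_k|\ge L^{-21}\ell$ for $j\ne k$. There are numbers $t_j=O(\ell^4)$, independent of $u$, such that for $u=\tilde O(\ell^4)$,*
$$\lambda_j\Pi_j=\lambda_4u-t_j+\tilde O(\ell^5). \tag{5}$$
*They satisfy*
$$\min(t_1,t_3)-\max(t_2,t_4)=\Gamma g. \tag{6}$$

*Proof.* See the Appendix. ∎

Up to the error in (5), one splitting passes when $\lambda_4u\le\min(t_1,t_3)$, and the other when $\lambda_4u\ge\max(t_2,t_4)$. If $g>0$, the two ranges overlap in an interval of pockets of length $\Gamma g$. If $g<0$, they leave an interval of holes of length $\Gamma|g|$. The second case occurs exactly when the four $w_j$ lie in an open half circle.

### 4.3. Almost uniform formations

We need an exact comparison of circumradii, of the kind used in [4].

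**Lemma 5.** *Let $abp$ and $abq$ be triangles.*

*(a) If $\angle aqb$ is acute and $q\in B_{abp}$, then $r_{abq}<r_{abp}$.*

*(b) If $\angle aqb$ is obtuse and $q\notin B_{abp}$, then $r_{abq}\le r_{abp}$.*

*Proof.* Put the origin at the midpoint of $ab$. Write the component of $q$ orthogonal to $ab$ as $\rho e$, with $\rho>0$ and $|e|=1$. Then $m_{abq}=de$, where $2\rho d=|q|^2-|a|^2$. Thus $d>0$ for an acute angle and $d<0$ for an obtuse one.

With $m=m_{abp}$, we have $\Pi_{abp}(q)=2\rho(d-m\cdot e)$. Hence $0<d<|m|$ in case (a), and $-|m|\le d<0$ in case (b). The squared radii are $|a|^2+d^2$ and $|a|^2+|m|^2$. ∎

**Theorem 1.** *Fix $\mathcal S$ and $\beta>0$. The following hold for all sufficiently small $\ell$.*

*(i) If $\beta>1$, every $(\ell,\beta)$-net carries a shield.*

*(ii) If $\beta<1$ and $\mathcal S$ is not a round sphere, some $(\ell,\beta)$-net carries no shield.*

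*Proof.* See the Appendix. ∎

A maximal $\ell$-separated set is only guaranteed to have $\beta=1$, the value that Theorem 1 leaves undecided. Nevertheless, part (i) applies on every surface.

**Proposition 1.** *For each $\mathcal S$ there is $\beta>1$ such that $(\ell,\beta)$-nets exist for all sufficiently small $\ell$.*

*Proof.* See the Appendix. ∎

## 5. Random deployment

From now on, $\ell$ is determined by $N\ell^2=L^2$.

A *tie* is a quadruple that can be written as $T\cup\{p\}$ with $r_T\le3\ell$ and $|\Pi_T(p)|\le\epsilon$. It is *spread* if it is $L^{-20}\ell$-separated, and it is then polygonal by Lemma 2.

Let $\mathcal H_-$ and $\mathcal H_+$ be the sets of spread ties that are holes and pockets, respectively. For such a quadruple $Q$, let $U_Q$ be the union of its four balls $B_T$. Define
$$X^N_\pm(A)=\#\{Q\subset P_N\cap A:\ Q\in\mathcal H_\pm,\ U_Q\cap(P_N\setminus Q)=\emptyset\}.$$

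**Lemma 6.** *With probability tending to one,*
$$Z(P_N)=\mathbf 1_{\{X^N_-(\mathcal S)=0\}}\,2^{X^N_+(\mathcal S)}.$$

*Proof.* See the Appendix. ∎

**Proposition 2.** *Let $A\subset\mathcal S$ be a Borel set whose boundary has zero area. Then $(X_-^N(A),X_+^N(A))$ converges in law to a pair of independent Poisson variables with means $\gamma_-\mathcal W(A)$ and $\gamma_+\mathcal W(A)$, where*
$$\gamma_-=\frac8{\pi^3}-\frac3{4\pi}\approx0.01928,\qquad \gamma_+=\frac3{4\pi}\approx0.23873 .$$

*Proof.* See the Appendix. ∎

Together, these statements give the main result.

**Theorem 2.** *Let $\mathcal S\subset\mathbb R^3$ be a smooth closed connected embedded surface, and let the density $\varphi$ be continuous and positive. Then, for each integer $n\ge0$,*
$$\lim_{N\to\infty}\mathbb P\big(Z(P_N)=2^n\big)=e^{-8\mathcal W(\mathcal S)/\pi^3}\,\frac1{n!}\Big(\frac{3\mathcal W(\mathcal S)}{4\pi}\Big)^n,$$
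*and*
$$\lim_{N\to\infty}\mathbb P\big(Z(P_N)\ge1\big)=\exp\Big(-\frac{32-3\pi^2}{4\pi^3}\,\mathcal W(\mathcal S)\Big). \tag{7}$$

*Proof.* Combine Lemma 6 with Proposition 2 for $A=\mathcal S$, using $\gamma_-+\gamma_+=8/\pi^3$. ∎

**Corollary 1.** *The limit (7) is positive, independent of $\varphi$, and invariant under Möbius transformations that keep $\mathcal S$ bounded. It equals one exactly for round spheres. In positive genus it is at most*
$$e^{3\pi/2-16/\pi}\approx0.683,$$
*with equality exactly for the Möbius images of the Clifford torus.*

*Proof.* Apply the facts in Section 2.1. In positive genus, the Gauss–Bonnet theorem gives $\mathcal W(\mathcal S)\ge\int H^2dA$, with equality for tori. ∎

## 6. Examples

**Example 1.** For the spheroid with semiaxes $1,1,b$, where $b>1$, direct integration gives
$$\mathcal W=\pi\Big(\frac{b^2\arccos(1/b)}{\sqrt{b^2-1}}-\frac53+\frac2{3b^2}\Big).$$
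The table evaluates the limiting probabilities of Theorem 2.

| Surface | $\mathcal W$ | A shield exists | Exactly one exists |
|---|---|---|---|
| Sphere | 0 | 1 | 1 |
| Spheroid, $b=2$ | 2.885 | 0.946 | 0.475 |
| Spheroid, $b=5$ | 16.80 | 0.723 | 0.013 |
| Clifford torus | $2\pi^2$ | 0.683 | 0.006 |

**Example 2.** Proposition 2 also describes the interior of the truncated shields of [1]. Suppose that $\mathcal S$ contains a cylindrical band of radius $a$ and height $h$. The number of holes in the band is asymptotically Poisson with mean $\gamma_-\pi h/(2a)$. This does not account for effects at a free rim.

## 7. Conclusions

On a smooth closed surface, the in-spherical cap test applied to a random formation produces asymptotically Poisson numbers of holes and pockets. Their means are explicit multiples of the Willmore energy, and they determine the limit law of the number of shields. For sufficiently fine formations, any fixed ratio of separation to covering radius above one guarantees a shield. This threshold is sharp on every nonspherical surface. The endpoint $\beta=1$ and the effect of a free rim are not settled here.

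## Appendix. Proofs

### Proof of Lemma 1

Consider a triangle with circumradius $r$ and longest side $a$. Let $e_1,e_2$ be the unit vectors along the other sides, starting from their common vertex $p$. The sine of their angle is $a/(2r)$. Every vector $v$ parallel to the triangle therefore satisfies
$$|v|\le\frac{2r}{a}\big(|v\cdot e_1|+|v\cdot e_2|\big). \tag{8}$$

This has two consequences. First, by (1), the component of $n_p$ parallel to $T$ has length at most $2r_T/\tau$. Second, if a function $h$ vanishes on $\bar T$, then Taylor's formula and (8) give, at one vertex,
$$|\nabla h|\le2\bar r_T\|D^2h\|_\infty. \tag{9}$$

(a) If $r_T\le5\ell$, the first consequence gives the slope bound. If $\bar r_T\le5\ell$, it follows from (9) applied to $f$ minus its affine interpolant. Projection thus changes the sides, area and circumradius of $T$ by factors $1+O(\ell^2)$. The height $z_T$ of $m_T$ is $O(\ell^2)$.

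The function $h(x)=\Pi_T(x,f(x))-\bar\Pi_T(x)$ vanishes on $\bar T$. It equals $(f-z_T)^2$ plus an affine function, so $D^2h=O(\ell^2)$. Now (9) gives (3). The affine part is then $O(\ell^4)$ on the chart, so its gradient $2(c_T-\bar m_T)$ is $O(\ell^3)$.

(b) Let $r_T\le\tau/6$. The point $m_T$ is within $2r_T^2/\tau$ of the tangent plane at $p$. Since $\mathcal S$ separates the two tangent balls,
$$\operatorname{dist}(m_T,\mathcal S)\le3r_T^2/\tau\le r_T/2.$$
Some agent is therefore within $\ell+3r_T^2/\tau$ of $m_T$. Both claims follow. ∎

### Proof of Lemma 3

Fix a chart, and let $\bar P$ be the projection of the agents in it. Every point of the disc $|x|\le90\ell$ is within $\ell$ of $\bar P$. Hence the Delaunay faces of $\bar P$ cover $D=\{|x|\le50\ell\}$, and those meeting $D$ have circumradius at most $\ell$.

By Lemma 1(a), any three vertices of such a face form a candidate; agents outside the chart are too far away to matter. This candidate lies in a unique cell $Q$. By (C2) and (3), all vertices of the face belong to $Q$. Conversely, (C2) and (3) show that every Delaunay face of $\bar Q$ is a Delaunay face of $\bar P$.

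The cell polygons therefore tile $D$ face to face. In particular, each side belongs to exactly two cells, each diagonal belongs to only one, and every agent is a vertex.

(a) Triangulate the cell polygons in any way. Over $D$, the flat triangles of the chart form the graph of a piecewise affine function of size $O(\ell^2)$. The complex is thus embedded, and the normal line at $o$ meets it exactly once near $o$. Since $o$ is arbitrary, nearest-point projection to $\mathcal S$ is a continuous bijection, hence a homeomorphism. This proves (a). It also shows that any two cells are joined by a chain of cells sharing sides.

(b) The triangles of a shield $\mathcal T$ are candidates by Lemma 1(b). So $\mathcal T$ is the disjoint union of its parts $\mathcal T_Q$ in the cells. Regard these parts as chains modulo 2.

Since $\partial\mathcal T=0$, the cycle $\partial\mathcal T_Q$ contains no diagonal of $Q$. It is therefore either zero or the whole perimeter. Cells sharing a side are in the same case, so all cells are.

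In the first case, some $\mathcal T_Q$ would be a nonzero 2-cycle properly contained in a connected closed surface, which is impossible. Hence $\partial\mathcal T_Q$ is always the perimeter. On three vertices, the only such chain is the triangle. On four vertices, the only such chains are the two splittings.

The final assertions follow because, by (C2), admissibility of a triangle in a cell depends only on the agents of that cell. ∎

### Proof of Lemma 4

Put $\lambda_j(u)=2(-1)^j\operatorname{area}(\bar T_j)/r^2$ and $F_u(h)=\sum_j\lambda_j(u)h(x_j)$. The quadrilateral is convex by Lemma 2, so $F_u$ annihilates affine functions.

Let $z_j$ be the height of $m_{T_j}$. The function $\Pi_{T_j}(x,f(x))$ differs from $|x-c|^2-r^2+f^2-2z_jf$ by an affine function. Applying $F_u$ gives the exact identity
$$\lambda_j(u)\Pi_j=\lambda_4u+F_u(f^2)-2z_jF_u(f). \tag{10}$$

Setting $u=0$ moves $x_4$ by $\tilde O(\ell^3)$. Hence
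$$\lambda_j(u)=\lambda_j+\tilde O(\ell^2),\qquad F_u(f^2)=F_0(f^2)+\tilde O(\ell^6).$$
Also $1/|\lambda_j|=\tilde O(1)$. By (2), there is an affine function $a=O(\ell^2)$, independent of $u$, such that
$$f(x_j)=a(x_j)+\eta r^2\operatorname{Re}w_j^2+O(\ell^3). \tag{11}$$

We first compute $F_u(f)$. We have $w_j-w_k=2i\,e^{i(\theta_j+\theta_k)/2}\sin\frac{\theta_j-\theta_k}2$, and a triangle inscribed in the unit circle has area one quarter of the product of its sides. Therefore
$$\lambda_j=-\frac i2\,\Delta e^{i\sigma}\frac{w_j}{\prod_{k\ne j}(w_j-w_k)}.$$
Lagrange interpolation gives $\sum_jw_j^3/\prod_{k\ne j}(w_j-w_k)=1$. With (11), this yields
$$F_u(f)=\tfrac12\eta r^2\Delta\sin\sigma+O(\ell^3).$$

Next we compute $z_j$. Let $E_j$ be the second elementary symmetric function of $\{w_k\}_{k\ne j}$. On these three points,
$$w^2=\Big(\sum_{k\ne j}w_k\Big)w-E_j+\Big(\prod_{k\ne j}w_k\Big)w^{-1},$$
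and $w^{-1}$ is the complex conjugate of $w$. So the real-affine interpolant of $w^2$ takes the value $-E_j$ at the origin.

The point $m_{T_j}$ lies in the plane of $T_j$. By Lemmas 1 and 2, it projects to $c+\tilde O(\ell^3)$, and its barycentric coordinates are $\tilde O(1)$. Thus (11) gives
$$z_j=a(c)-\eta r^2\operatorname{Re}E_j+\tilde O(\ell^3).$$

Substitution in (10) proves (5), with
$$t_j=-F_0(f^2)+\big(a(c)-\eta r^2\operatorname{Re}E_j\big)\,\eta r^2\Delta\sin\sigma .$$
For $\{j,k,m,n\}=\{1,2,3,4\}$, we have $E_j-E_k=(w_k-w_j)(w_m+w_n)$. Consequently,
$$t_j-t_k=\Gamma\sin\frac{\theta_k-\theta_j}2\cos\frac{\theta_m-\theta_n}2 .$$
The differences $t_1-t_2$, $t_3-t_2$, $t_3-t_4$ and $t_1-t_4$ are therefore $\Gamma\sin\alpha_j\cos\alpha_{j+2}$ for $j=1,2,3,4$, respectively. Taking their minimum gives (6). ∎

### Proof of Theorem 1

Increasing $\beta$ only strengthens (ii), so we may assume $\beta\ge0.9$ throughout.

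**Step 1: every such net has a cell system.** Let $T$ be a candidate. By Lemma 1, the agents with $|\Pi_T|\le\ell^3$ project to within $o(\ell)$ of a circle of radius at most $(1+o(1))\ell$. There are at most six of them, because $2\sin(\pi/7)<0.9$.

Put $\epsilon_k=L^{k-3}\epsilon$. Call a set $Q$ of $k$ agents, $3\le k\le6$, a *cluster* if it contains a candidate $T$, its base, with $|\Pi_T|\le\epsilon_k$ on $Q$. Take the inclusion-maximal clusters as cells. Lemma 2 gives (C1).

Let $Q$ be a cell with $k$ points and base $T$. Suppose that $T'\subset Q$, $p\in P\setminus Q$ and $\Pi_{T'}(p)\le\epsilon$. Lemma 2 gives
$$-\epsilon\le\Pi_T(p)\le C\epsilon_k\le\epsilon_{k+1}.$$
So $Q\cup\{p\}$ has at most six points and is a cluster. This contradicts maximality and proves (C2).

Each candidate is a cluster, so it lies in a cell. Suppose that a cell $Q'\ne Q$ with at most $k$ points shares a triangle with $Q$. Two applications of Lemma 2 give $|\Pi_T|\le C\epsilon_k\le\epsilon_{k+1}$ on $Q\cup Q'$. This union is a larger cluster, a contradiction. Hence (C3) holds.

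**Step 2: proof of (i).** By Lemma 3(a) and (C2), it suffices to triangulate each cell so that no ball contains an agent of that cell.

Since $\beta>1$, each side of a cell subtends an arc of at least $\pi/3+\kappa$ on the circle above, for a fixed $\kappa>0$. A cell therefore has at most five vertices. Its spatial angles differ from the corresponding inscribed angles by $o(1)$. Thus $\angle apb$ is acute if the arc from $a$ to $b$ through $p$ spans at least three sides. It is obtuse if the other arc does.

A cell with three vertices needs no argument.

Suppose that a cell with four vertices is a hole. Choose a failing triangle from each splitting. They have the form $abp$ and $abq$, where $ab$ is a side. Both angles opposite $ab$ are acute. Lemma 5(a) gives both $r_{abq}<r_{abp}$ and $r_{abp}<r_{abq}$, a contradiction.

In a cell with five vertices, call a triangle *central* if it consists of a side and the opposite vertex. Label the vertices cyclically so that $134$ has the least circumradius among the five central triangles. We claim that the triangulation $\{123,134,145\}$ passes.

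If $5\in B_{134}$, then Lemma 5(a) on the edge $13$ gives $r_{135}<r_{134}$, contrary to minimality. By symmetry, $2\notin B_{134}$. So $134$ passes.

Since $\angle123$ is obtuse and $2\notin B_{134}$, Lemma 5(b) gives
$$r_{123}\le r_{134}\le r_{135}.$$
The angles $\angle143$ and $\angle153$ are acute. By Lemma 5(a), neither $4$ nor $5$ lies in $B_{123}$. The triangle $145$ is symmetric to $123$, and (i) follows.

**Step 3: proof of (ii).** Take a chart at a point where $k_1\ne k_2$. Choose $0<\alpha<\pi/6$ and $\varrho<\varrho'<1$ with $2\varrho\sin\alpha>\beta$. In (4), take
$$c=0,\qquad r=\varrho\ell,\qquad \alpha_1=\alpha_2=\alpha_3=\alpha,$$
and choose $\theta_1$ so that $\sin\sigma=1$. Then $\pi/2<\alpha_4<2\pi/3$. Hence $\Gamma g$ is a fixed negative multiple of $\ell^4$.

Choose $\lambda_4u$ at the midpoint of the gap in (6). By (5), the quadruple $Q$ is a hole, and each $\Pi_j$ is $O(\ell^4)$.

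Add a fifth agent above the point of modulus $\varrho'\ell$ whose direction bisects the long arc. The five agents are $\beta\ell$-separated. Every point of the disc $|x|\le\varrho'\ell$ makes an angle less than $\pi/3$ with one of their projections, and so is within $\varrho'\ell$ of it. The part of the chart above this disc is thus within $\ell$ of the five agents.

Now add agents one at a time, each farther than $\ell$ from those already present, until the set is $\ell$-dense. The result is an $(\ell,\beta)$-net $P$, and no new agent lies in that part of the chart. Hence $\Pi_{T_j}\ge\ell^2/C$ on $P\setminus Q$ for all $j$.

A planar Delaunay triangle of $\bar Q$ is then a candidate, so $Q$ is a cluster. By Lemma 2, it is maximal. Thus a cell is a hole, and Lemma 3 gives $Z(P)=0$. ∎

### Proof of Proposition 1

We use Chew's idea of inserting points near circumcenters while avoiding thin forbidden regions [16]. For $0<\delta\le\frac12$, call $P$ *$\delta$-good* if it is $3\ell$-dense and $(1+\delta)\ell$-separated, and has no triangle with $|r_T-\ell|<\delta\ell$. A maximal $3\ell$-separated set is $\frac12$-good.

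Let $P$ be $\delta$-good. Call a point of $\mathcal S$ *deep* if its distance from $P$ is at least $(1+\delta/2)\ell$.

Suppose that $\operatorname{dist}(o,P)>\ell$. In the chart at $o$, the origin lies in a planar Delaunay triangle $\bar T$ with $\bar r_T\le3\ell$. Every point of a triangle is within the circumradius of some vertex, so $r_T\ge(1-o(1))\ell$. Goodness forces $r_T\ge(1+\delta)\ell$. The point above $c_T$ is therefore deep, and it is within $4\ell$ of $o$.

Choose a maximal $20\ell$-separated set of deep points, and insert one agent within $\delta\ell/4$ of each. A triangle of radius at most $2\ell$ contains at most one new agent $q$. For each $q$, only boundedly many pairs $a,b$ of old agents can form such a triangle with it.

The planar positions with $|\bar r_{abq}-\ell|<2\delta'\ell$ lie within $O(\sqrt{\delta'}\,\ell)$ of two circles of radius $O(\ell)$. Their area is $O(\sqrt{\delta'}\,\ell^2)$. If $\delta'$ is a small multiple of $\delta^4$, all these positions can be avoided. By Lemma 1(a), the enlarged set is then $\delta'$-good.

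Repeat this operation. As long as $\operatorname{dist}(o,P)>\ell$, each round adds an agent within $25\ell$ of $o$. Separation bounds the number of such rounds, independently of $o$ and $\ell$. The final set is an $(\ell,1+\delta)$-net, with $\delta>0$ independent of $\ell$. ∎

### Proof of Lemma 6

Triples with $r_T\le4\ell$ have $\mu^3$-measure $O(\ell^4)$. For each of them, (3) shows that $\{|\Pi_T|\le\delta\}$ projects into an annulus of area at most $4\pi\delta$. Hence
$$\mu\{|\Pi_T|\le\delta\}=O(\delta),\qquad \epsilon\le\delta\le\ell^3. \tag{12}$$

The following three events have probability tending to one.

1. *$P_N$ is $\ell$-dense.* A covering argument bounds the probability of failure by $C\ell^{-2}e^{-L^2/C}$.

2. *No triangle with $r_T\le3\ell$ has two further agents with $|\Pi_T|\le\ell^{7/2}$.* By (12), the expected number of exceptions is $O(N^5\ell^4\ell^7)=\tilde O(\ell)$.

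3. *Every tie is spread.* We have $N^4\ell^4\epsilon=O(L^8)$. Ties whose triangle $T$ has a side shorter than $L^{-10}\ell$ have expected number $O(L^{8-20})$. For the others, $\bar r_T\ge L^{-10}\ell/3$, so only a fraction $O(L^{-10})$ of the annulus is within $L^{-20}\ell$ of a vertex. The expected number of exceptions is $O(L^{-2})$.

Assume these events. As four-point cells, take the sets $T\cup\{p\}$ where $T$ is a candidate and $p$ is a further agent with $|\Pi_T(p)|\le\epsilon$. As three-point cells, take the candidates contained in no four-point cell. The three-point cells satisfy (C1) by Lemma 1 and (C2) by definition.

Four-point cells are spread. Lemma 2 gives (C1), and shows that the four power functions of such a cell differ by $\tilde O(\ell^4)$ nearby. By event 2, $\Pi_T>\ell^{7/2}$ at all agents outside the cell, which gives (C2). Two such cells sharing a triangle would contradict event 2, which gives (C3).

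A cell that is a hole or a pocket is counted by $X^N_\pm(\mathcal S)$, by (C2). Conversely, let $T\cup\{p\}$ be a counted tie. Then $\Pi_T\ge-\epsilon$ on $P_N$, so $T$ is a candidate by Lemma 1(b), and the tie is a cell. Lemma 3 gives the formula. ∎

### Proof of Proposition 2

**Step 1: intensities.** On labelled quadruples, define the measures
$$d\nu^N_\pm=\frac{N^4}{4!}\,\mathbf 1_{\mathcal H_\pm}(Q)\,e^{-N\mu(U_Q)}\,d\mu^4.$$
For symmetric integrands, we may use only counterclockwise labellings and replace $4!$ by $4$.

Partition $\mathcal S$ into Borel pieces $V$ of diameter at most $\ell$. For quadruples whose first agent lies in $V$, use the coordinates (4) in a chart at some $o\in V$. The Blaschke–Petkantschin formula for circles (see [17]) reads $dx_1dx_2dx_3=\lambda_4r^3\,dc\,dr\,d\theta_1d\theta_2d\theta_3$. Since $dx_4=\frac12\,du\,d\theta_4$,
$$dx_1\cdots dx_4=\tfrac12r^3\,dc\,dr\,d\theta\,d(\lambda_4u).$$

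By Lemma 2, members of $\mathcal H_\pm$ satisfy the hypotheses of Lemma 4 and have $u=\tilde O(\ell^4)$. Write $g_\pm=\max(\pm g,0)$. For fixed $(c,r,\theta)$, the values of $\lambda_4u$ that give a member of $\mathcal H_\pm$ have measure at most
$$\Gamma g_\pm+\tilde O(\ell^5). \tag{13}$$

This estimate is an equality when $r\le\ell$ and $r|w_j-w_k|\ge2L^{-20}\ell$ for all $j\ne k$. Indeed, by (5), the interval in (6) gives spread holes or pockets, except within $\tilde O(\ell^5)$ of its ends. Each of these is a tie. Otherwise, by (3), the four $\Pi_j$ would have the strictly alternating signs of the planar powers, and exactly one splitting would pass.

In terms of $\xi=r\sqrt N$, the two restrictions are $\xi\le L$ and $\xi|w_j-w_k|\ge2L^{-19}$. They exhaust the $(\xi,\theta)$ domain as $N\to\infty$.

Uniformly in $V$ and $Q$, the density of $\mu$ in the chart is $(1+o(1))\varphi(o)$, and $\mu(U_Q)=(1+o(1))\varphi(o)\pi r^2$. Integration over $c$ gives the projected area of $V$. The error in (13) contributes $\tilde O(N^4\ell^9)|V|=o(|V|)$. Hence the contribution of $V$ is
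$$|V|\,\frac{(N\varphi(o))^4}{8}\,4\eta^2\int_0^\infty r^7e^{-N\varphi(o)\pi r^2}dr\int\Delta g_\pm\sin^2\sigma\,d\theta+o(|V|),$$
uniformly in $V$.

The radial integral equals $3/(\pi N\varphi(o))^4$, so both $N$ and $\varphi$ cancel. For fixed $\alpha_j$, the integral of $\sin^2\sigma$ over $\theta_1$ is $\pi$. The angular integral is thus $8\pi I_\pm$, where
$$I_\pm=\int_{\alpha_j>0,\ \sum\alpha_j=\pi}\Delta\,g_\pm\;d\alpha_1d\alpha_2d\alpha_3 .$$
Now sum over $V$, using $4\eta^2=(k_1-k_2)^2/4$. Pieces within $O(\ell)$ of $\partial A$ have vanishing total area. Therefore
$$\nu^N_\pm\{Q\subset A\}\longrightarrow\frac3{\pi^3}\,I_\pm\,\mathcal W(A). \tag{14}$$

**Step 2: the constants.** Put $\phi=\alpha_2+\alpha_4$, $v=\alpha_1-\alpha_3$ and $y=\alpha_2-\alpha_4$. The volume element is $\frac14\,d\phi\,dv\,dy$. Moreover $\Delta=8D$ and $g=G/2$, where
$$D=(\cos v+\cos\phi)(\cos y-\cos\phi)(\cos v+\cos y),$$
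$$G=\sin\phi-\max(|\sin v|,|\sin y|).$$
Both functions are even in $v$ and in $y$, and invariant under $(\phi,v,y)\mapsto(\pi-\phi,y,v)$. Hence $I_\pm=8J_\pm$, where $J_\pm$ is the integral of $DG_\pm$ over
$$0<y<\phi<\pi/2,\qquad 0<v<\pi-\phi.$$

In this region, $G>0$ exactly when $v<\phi$, and then $G=\int_{\max(v,y)}^\phi\cos t\,dt$. Symmetrizing $D$ in $v$ and $y$ gives $(\cos v\cos y-\cos^2\phi)(\cos v+\cos y)$. Its integral over $[0,t]^2$ is $\sin t\,(\sin t\cos t-t\cos2\phi)$. Integrating over $t<\phi<\pi/2$, we obtain
$$J_+=\frac\pi2\int_0^{\pi/2}\sin^2t\cos^2t\,dt=\frac{\pi^2}{32}.$$

For $J_-$, write $\mathsf s=\sin\phi$, $\mathsf c=\cos\phi$ and $\psi=\pi/2-\phi$. Terms odd in $\cos v$ cancel, so
$$\int_\phi^{\pi-\phi}D\,(\sin v-\mathsf s)\,dv=(\cos y-\mathsf c)\Big[\mathsf c-\frac{\mathsf c^3}3-\mathsf s\psi+2\mathsf c(\mathsf c-\mathsf s\psi)\cos y\Big].$$
Integration over $0<y<\phi$ gives $\mathsf{sc}-\frac43\mathsf{sc}^3-\psi\mathsf s^4+\frac13\phi\mathsf c^4$. Since
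$$\int_0^{\pi/2}\psi\mathsf s^4d\phi=\int_0^{\pi/2}\phi\mathsf c^4d\phi=\frac{3\pi^2}{64}-\frac14,$$
we get $J_-=\frac13-\frac{\pi^2}{32}$. The constants in (14) are thus $24J_\pm/\pi^3=\gamma_\pm$.

**Step 3: Poisson convergence.** By the method of factorial moments [18, Chapter 6], it suffices to show that, for all integers $a,b\ge0$,
$$\mathbb E\big[(X^N_-(A))_a\,(X^N_+(A))_b\big]\longrightarrow(\gamma_-\mathcal W(A))^a(\gamma_+\mathcal W(A))^b.$$
The left side counts ordered lists of $k=a+b$ distinct quadruples. Call two quadruples *close* if their distance is at most $20\ell$.

In a list with no close pair, the quadruples are disjoint, and so are the sets $U_{Q_i}$. There are $(N)_{4k}/4!^k$ choices of agents. Given their positions, the remaining agents avoid all the $U_{Q_i}$ with probability
$$\Big(1-\sum_i\mu(U_{Q_i})\Big)^{N-4k}=(1+o(1))\prod_ie^{-N\mu(U_{Q_i})},$$
because $N\ell^4\to0$. By Step 1, lists with a close pair have mass $O(\ell^2)$ under the product of the measures $\nu_\pm^N$. So, by (14), lists with no close pair give the required limit.

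It remains to bound the expected number of lists with a close pair, including lists whose quadruples share agents. Discard the emptiness conditions, and divide each list into connected components under closeness. Different components use different agents. A component with one quadruple contributes a factor $O(N^4\ell^8)=\tilde O(1)$.

Consider a component with $n$ agents that contains quadruples $Q\ne Q'$. Choose $q\in Q'\setminus Q$ and $p\in Q$. By Lemma 2, both $\Pi_{Q'\setminus\{q\}}(q)$ and $\Pi_{Q\setminus\{p\}}(p)$ are $\tilde O(\ell^4)$. Integrate first over $q$ and then over $p$, using (12) each time. The other $n-2$ agents lie within $O(\ell)$ of one another. The component therefore contributes
$$\tilde O\big(N^n\ell^8\ell^{2(n-3)}\big)=\tilde O(\ell^2).$$
There are finitely many overlap patterns for fixed $k$, so lists with a close pair contribute $o(1)$. ∎
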